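# The Minimax Risk of Low-Rank Trace Regression under Anisotropic Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** For rank-$r$ trace regression in dimension $d$, the known upper and lower bounds on the squared Frobenius risk can differ by the condition number $\kappa$ of the Fisher information. We reduce this factor to a power of $\log\kappa$, with no assumption on the singular values of the unknown matrix or on the structure of the design. If $\kappa\le (d/r)^{1/5}$, the minimax risk is, up to such a factor, the largest Cramér–Rao bound over the tangent spaces of the rank-$r$ matrices. If $\kappa\le(d/r)^{1/2}$, it is the best local packing bound, and this holds around every instance. The exponent $1/2$ is sharp. Beyond it, we construct two designs whose pairwise Kullback–Leibler divergences agree within a factor of two, but whose minimax risks differ polynomially. The upper bounds rest on showing that a small amount of side information makes the posterior mean of a rank-$r$ matrix nearly rank $r$.

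## 1 INTRODUCTION

A low-rank matrix is seldom measured equally well in all directions. Features are correlated, some entries are sampled more often than others, and a nonlinear link weakens a measurement wherever it saturates. To judge an estimator or to choose a design, one needs to know how the attainable accuracy depends on the resulting anisotropic Fisher information.

**Problem Setting.** Let $\mathcal V_r$ be the set of $d_1\times d_2$ matrices of rank at most $r\le d_1\wedge d_2$, and let $d=d_1\vee d_2$. For an unknown $\Theta_\star\in\mathcal V_r$ and fixed arms $X_1,\dots,X_N$, we observe
$$y_t=\langle X_t,\Theta_\star\rangle+\xi_t,\qquad \xi_t\overset{iid}{\sim}N(0,1).$$
Let $H=N^{-1}\sum_t\mathrm{vec}(X_t)\mathrm{vec}(X_t)^\top$, with extreme eigenvalues $\lambda_{\min},\lambda_{\max}$ and condition number $\kappa=\lambda_{\max}/\lambda_{\min}$. The least squares statistic $\widetilde\Theta\sim N(\Theta_\star,(NH)^{-1})$ is sufficient. For a parameter set $\mathcal S$ and an information matrix $M\succ0$, write
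$$\mathsf R(\mathcal S;M)=\inf_{\widehat\Theta}\sup_{\Theta\in\mathcal S}\mathbb E\|\widehat\Theta(\widetilde\Theta)-\Theta\|_F^2,\qquad \widetilde\Theta\sim N(\Theta,M^{-1}).$$
Generalized linear models are treated in Section 5.

**Related Works.** When $\kappa$ is bounded, the rate is $rd/(N\lambda_{\min})$ (Candès and Plan, 2011; Rohde and Tsybakov, 2011). For general designs, Jang et al. (2024) and Lee et al. (2025) obtain an upper bound of order $r\,\mathrm{GL}/N$, up to logarithms. Here $\mathrm{GL}\le d/\lambda_{\min}$ is the larger operator norm of the two partial traces of $H^{-1}$. Lee et al. (2025) also use a local packing to prove a lower bound of order $rd/(N\lambda_{\max})$, which leaves a gap of up to $\kappa$.

The tangent-space Cramér–Rao bound appears in Tang and Nehorai (2011). It describes matrices whose $r$-th singular value is far above the noise, and gives no upper bound near the singular points of $\mathcal V_r$.

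Local entropy determines minimax rates when the loss matches the information metric (Birgé, 1983; Yang and Barron, 1999; Neykov, 2022). For mismatched losses, near-optimal procedures are known for linear functionals on convex sets (Donoho, 1994) and for certain convex sets and norms (Juditsky and Nemirovski, 2020). Without convexity, two-point bounds can fail even for a linear functional (Cai and Low, 2004). Our problem has both a mismatched loss and a nonconvex parameter set.

**Main Contributions.** Put $\ell=1+\log\kappa$.

- **An explicit formula.** If $\kappa\le(d/r)^{1/5}$, then
$$\sup_T\frac{\mathrm{tr}(H_T^{-1})}{N}\ \le\ \mathsf R(\mathcal V_r;NH)\ \lesssim\ \ell^4\sup_T\frac{\mathrm{tr}(H_T^{-1})}{N}.$$
Here $T$ ranges over the tangent spaces of $\mathcal V_r$, and $H_T$ is the compression of $H$ to $T$. (Corollary 4.2)

- **An instance-wise characterization.** If $\kappa\le\sqrt{d/r}$, the best local packing bound is attained around every $\Theta_\star$, up to a factor $O(\ell^2)$ in risk and $O(\ell)$ in sample size. (Theorems 3.1 and 4.1)

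- **A sharp threshold.** For $r\ge2$ and $\kappa\asymp G^2\sqrt{d/r}$ with $1\le G\le c\sqrt{d/r}$, the minimax risk can exceed both bounds by a factor of order $G$. (Theorem 4.3)

These results concern nonadaptive designs and are statistical. We do not claim that our estimator runs in polynomial time.

## 2 TECHNICAL PRELIMINARIES

**Notation.** We identify matrices with their vectorizations and write $\|\Delta\|_M^2=\langle\Delta,M\Delta\rangle$. For a random vector $z$, let $\mathrm{Var}(z)=\mathbb E\|z-\mathbb Ez\|^2$, and define $\mathrm{Var}_M$ likewise. Shannon entropy is $\mathrm{Ent}$, and $\mathrm{Proj}_r$ is a best rank-$r$ approximation. A set is $\varepsilon$-separated if its pairwise Frobenius distances are at least $\varepsilon$. Constants $c,C,C_i$, and those implicit in $\lesssim$, are universal. Let
$$\mathcal N(Z,b)=\{\Theta\in\mathcal V_r:\|\Theta-Z\|_F\le b\}.$$
If $\Theta=UV^\top$ has rank exactly $r$, its tangent space is $T(\Theta)=\{UX^\top+YV^\top\}$. This space has dimension between $rd$ and $2rd$, and its elements have rank at most $2r$.

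**Assumption 1.** $H\succ0$.

We use four standard facts.

**Fact 1** (a consequence of Candès and Plan, 2011, Lemma 3.1). If $Z\in\mathcal V_r$ and $\varepsilon\le b$, every $\varepsilon$-separated subset of $\mathcal N(Z,b)$ has log-cardinality $O(rd\log(2b/\varepsilon))$.

**Fact 2** (Guo et al., 2005; Eldan, 2020; El Alaoui and Montanari, 2022). Let $z$ be a bounded random vector and $Y_t=tz+W_t$, where $W$ is an independent standard Brownian motion. With $\Gamma_t=\mathrm{Cov}(z\mid Y_{[0,t]})$,
$$I(z;Y_{[0,t]})=\frac12\int_0^t\mathbb E\,\mathrm{tr}\,\Gamma_u\,du,\qquad \frac d{dt}\mathbb E\Gamma_t=-\mathbb E\Gamma_t^2.$$

**Fact 3** (Wald, 1950). For compact $\mathcal S$, $\mathsf R(\mathcal S;M)$ is the supremum of the Bayes risks of finitely supported priors on $\mathcal S$.

**Fact 4.** If $\Theta\in\mathcal V_r$ and $\Xi$ is centered Gaussian with covariance at most $\sigma^2I$, then
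$$\|\mathrm{Proj}_r(\Theta+\Xi)-\Theta\|_F\le\sqrt{8r}\,\|\Xi\|_{\rm op}\le\sqrt{8r}\,\sigma(2\sqrt d+u)$$
with probability at least $1-e^{-u^2/2}$. The second inequality follows from Gaussian comparison and concentration.

## 3 INSTANCE-WISE UPPER BOUNDS

### 3.1 Overview of the Estimator

For a sufficiently large constant $C_0$, put
$$N'=\frac N{C_0\ell},\qquad \varrho^2=\frac{rd}{N'\lambda_{\min}}.$$

> **Algorithm 1.**
> 1. Draw $\Xi\sim N(0,(NH)^{-1})$. The statistics $\widetilde\Theta^\pm=\widetilde\Theta\pm\Xi$ are independent, each with information $NH/2$.
> 2. *Stage I.* Choose $\Theta_0$ within $\varrho/2$ of $\mathrm{Proj}_r\widetilde\Theta^+$, from a fixed countable dense subset of $\mathcal V_r$.
> 3. *Stage II.* Apply to $\widetilde\Theta^-$ an estimator that is minimax over $\mathcal N(\Theta_0,\varrho)$ within a factor of two. Return its projection $\widehat\Theta$ onto the Frobenius ball of radius $\varrho$ about $\Theta_0$.

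The algorithm only localizes the problem. Our task is to determine the risk of Stage II.

**Definition 3.1 (Packing bound).** $\mathsf P(\mathcal S;M)$ is the supremum of $\varepsilon^2$ over finite $\varepsilon$-separated sets $\mathcal F\subset\mathcal S$ with $|\mathcal F|\ge2$ and
$$\max_{\Theta,\Theta'\in\mathcal F}\|\Theta-\Theta'\|_M^2\le\log|\mathcal F|.$$

This is the local packing lower bound, optimized over the shape and size of the packing.

**Theorem 3.1.** For every $H\succ0$ and every $\Theta_\star\in\mathcal V_r$,
$$\mathbb E\|\widehat\Theta-\Theta_\star\|_F^2\lesssim\ell^2\left[\mathsf P\big(\mathcal N(\Theta_\star,3\varrho);N'H\big)+\frac{\kappa r^2}{N'\lambda_{\min}}\right].$$

The second term accounts for nonconvexity, and it does not involve $d$.

### 3.2 The Tangent-Space Objective

**Definition 3.2 (Cramér–Rao bound).** Let
$$\mathsf{CR}(\mathcal S;M)=\sup\big\{\mathrm{tr}\big[(M_{T(\Theta)})^{-1}\big]:\Theta\in\mathcal S,\ \mathrm{rank}\,\Theta=r\big\},$$
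and $\mathsf{CR}_r(H)=\mathsf{CR}(\mathcal V_r;H)$.

The next theorem says that a hard packing forces a hard tangent space, even if the packing consists of isolated matrices near a singular point.

**Theorem 3.2.** For every $H\succ0$ and every $\Theta_\star\in\mathcal V_r$,
$$\mathsf P\big(\mathcal N(\Theta_\star,3\varrho);N'H\big)\lesssim\ell\left[\mathsf{CR}\big(\mathcal N(\Theta_\star,5\varrho);N'H\big)+\frac{(\kappa r^2d)^{2/3}}{N'\lambda_{\min}}\right].$$

### 3.3 Comparison with Prior Works

The new objective lies between the two earlier bounds:
$$rd/\lambda_{\max}\le\mathsf{CR}_r(H)\le2r\,\mathrm{GL}.$$
For the second inequality, use $(H_T)^{-1}\preceq(H^{-1})_T$. Then bound the projection onto $T$ by the sum of the column-space and row-space projections.

Both earlier bounds can be polynomially loose on the same design. Take square matrices with $r\le cd$ and $\kappa\le(d/r)^{1/5}$. Let $E_1$ be spanned by $m\asymp rd/\sqrt\kappa$ entries in the first $r$ rows of the upper-left quadrant. Let $E_2$ be a random half-dimensional subspace of the lower-right quadrant. Give $H$ eigenvalue $1$ on $E_1\oplus E_2$ and eigenvalue $\kappa$ elsewhere.

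By restricted isometry for random projections, every $H_T$ has at most $m$ eigenvalues below $c\kappa$. Some tangent space contains $E_1$, and $\mathrm{GL}\ge\mathrm{tr}(H^{-1})/d\gtrsim d$. Up to logarithms, the rates are as follows.

| Earlier lower bound | Minimax risk (Corollary 4.2) | Earlier upper bound |
|---|---|---|
| $rd/(\kappa N)$ | $rd/(\sqrt\kappa N)$ | $rd/N$ |

### 3.4 Proof Sketch of Theorems 3.1 and 3.2

The full proofs are in Appendices A–C. Normalize the smallest eigenvalue of the information to one.

For Theorem 3.1, we give a Bayesian estimator a quantized hint about $\Theta_\star$ and repeatedly halve the hint's entropy. A hint of entropy $k$ moves the posterior mean by only $O(\sqrt k)$ in the information norm. On a convex set, the packing bound would then let us quantize that mean more cheaply. Here the mean can have full rank. We therefore add a weak noisy observation of the factors of $\Theta_\star$ to the hint. This brings the mean within Frobenius distance about $r$ of $\mathcal V_r$, and projecting it back costs $\kappa r^2$.

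For Theorem 3.2, we observe the factors of a random element of the packing in the same way. Integration by parts shows that the third and fourth posterior cumulants contribute little on average. The posterior variance of the matrix is therefore comparable to that of a tangent vector, in both norms at once.

Conditioning on Gaussian observations to reduce covariance is the method of Eldan (2020), in the form given by El Alaoui and Montanari (2022). Barak et al. (2017) showed that a distribution on rank-one matrices can be reweighted to have a nearly rank-one mean. That is the closest antecedent we know of our projection step.

## 4 LOCAL MINIMAX LOWER BOUNDS

**Theorem 4.1.** Let $M\succ0$.

1. If $\mathsf P(\mathcal S;M)<\infty$, every estimator has squared error at least $\mathsf P(\mathcal S;M)/5$ with probability at least $1/25$, for some $\Theta\in\mathcal S$.
2. For every $\Theta_\star\in\mathcal V_r$, we have $\mathsf P(\mathcal N(\Theta_\star,\varrho);N'H)\gtrsim rd/(N'\lambda_{\max})$.
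3. $\mathsf R(\mathcal V_r;M)\ge\mathsf{CR}(\mathcal V_r;M)$.

These follow from classical arguments, given in Appendix D.

**Near Instance-wise Optimality.** If $\kappa^2\le d/r$, part 2 shows that the packing term dominates in Theorem 3.1. Simultaneously for all $\Theta_\star\in\mathcal V_r$, we then have
$$\mathbb E\|\widehat\Theta-\Theta_\star\|_F^2\lesssim\ell^2\,\mathsf P\big(\mathcal N(\Theta_\star,3\varrho);N'H\big)\lesssim\ell^2\,\mathsf R\big(\mathcal N(\Theta_\star,3\varrho);N'H\big).$$

**Corollary 4.2.** If $\kappa\le\sqrt{d/r}$, then
$$\mathsf P(\mathcal V_r;NH)\lesssim\mathsf R(\mathcal V_r;NH)\lesssim\ell^3\,\mathsf P(\mathcal V_r;NH).$$
If $\kappa\le(d/r)^{1/5}$, then also
$$\mathsf{CR}_r(H)/N\le\mathsf R(\mathcal V_r;NH)\lesssim\ell^4\,\mathsf{CR}_r(H)/N.$$

*Proof.* Since $\mathcal V_r$ is a cone, $\mathsf P(\mathcal V_r;N'H)=C_0\ell\,\mathsf P(\mathcal V_r;NH)$. We have $\kappa r^2\le rd/\kappa$ in the first range, and also $(\kappa r^2d)^{2/3}\le rd/\kappa$ in the second. Combine Theorems 3.1, 3.2 and 4.1. ∎

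**Requirement on $\kappa$.** The range of the first characterization cannot be polynomially enlarged.

**Theorem 4.3.** Let $d_1=d_2=d$, $r\ge2$ and $1\le G\le c\sqrt{d/r}$. There are information matrices $M_0,M_1\succ0$, with condition numbers $O(G^2\sqrt{d/r})$, such that
$$\|\Theta-\Theta'\|_{M_0}^2\le\|\Theta-\Theta'\|_{M_1}^2\le2\|\Theta-\Theta'\|_{M_0}^2\qquad\text{for all }\Theta,\Theta'\in\mathcal V_r,$$
and yet $\mathsf R(\mathcal V_r;M_0)\gtrsim G\,\mathsf R(\mathcal V_r;M_1)$. In particular,
$$\mathsf R(\mathcal V_r;M_0)\gtrsim G\,\big[\mathsf P(\mathcal V_r;M_0)+\mathsf{CR}(\mathcal V_r;M_0)\big].$$

The proof is in Appendix E. Every positive definite matrix is proportional to the information matrix of a design with arms in the Frobenius unit ball. Hence at condition number $(d/r)^{1/2+\delta}$, for fixed $0<\delta<1$, the gap can be of order $(d/r)^{\delta/2}$. This rules out any general characterization that depends on pairwise divergences only up to constants, including those based on rank-$2r$ restricted eigenvalues.

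## 5 APPLICATIONS

### 5.1 Experimental Design

For a distribution $\pi$ on an arm set, let $H(\pi)=\mathbb E_\pi[\mathrm{vec}(X)\mathrm{vec}(X)^\top]$. The map $\pi\mapsto\mathsf{CR}_r(H(\pi))$ is a supremum of convex functions. The designs with condition number at most $\kappa$ form a convex set.

For $\kappa\le(d/r)^{1/5}$, Corollary 4.2 shows that minimizing this objective over that set minimizes $\mathsf R(\mathcal V_r;NH(\pi))$ over it, up to $O(\ell^4)$. Evaluating the objective still requires a maximization over subspaces.

### 5.2 Generalized Linear Models

In the model of Lee et al. (2025), the arms are drawn independently from a known $\pi$. The response has density proportional to $\exp\{[y\langle X,\Theta_\star\rangle-m(\langle X,\Theta_\star\rangle)]/g\}$ with respect to a base measure. Assume the family is nondegenerate with natural parameter space $\mathbb R$, and that $\pi$ has bounded support spanning the matrix space. With $\mu=m'$, put
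$$H(\Theta)=g^{-1}\,\mathbb E_\pi\big[\mu'(\langle X,\Theta\rangle)\,\mathrm{vec}(X)\mathrm{vec}(X)^\top\big].$$

**Corollary 5.1.** Fix $S>0$. There is $N_0=N_0(\pi,m,g,S,d)$ such that the following holds for $N\ge N_0$, with $H=H(\Theta_\star)$ and a larger $C_0$. One estimator has squared error within the bound of Theorem 3.1 with probability at least $0.99$, for every $\Theta_\star\in\mathcal N(0,S)$. Part 1 of Theorem 4.1 holds for $\lfloor N'\rfloor$ observations, with $\mathcal S=\mathcal N(\Theta_\star,3\varrho)$ and $M=N'H$.

The proof is in Appendix F. We have not optimized $N_0$, but it does not depend on how small the singular values of $\Theta_\star$ are.

For uniformly sampled logistic matrix completion with entries bounded by $\gamma$, we have $\kappa\le e^\gamma$. If $\gamma\le\frac12\log(d/r)$ and $N\ge N_0$, the local upper and lower bounds thus match up to $O((1+\gamma)^2)$ in error and $O(1+\gamma)$ in sample size. The condition-number gap can be exponential in $\gamma$.

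## 6 CONCLUSION

Local packings determine the risk of low-rank trace regression up to condition number $\sqrt{d/r}$, and can fail beyond it. In a smaller polynomial range, tangent spaces alone determine it. We do not know whether the tangent-space formula holds for exponents between $1/5$ and $1/2$. The optimal powers of $\log\kappa$ also remain open.

## A QUADRATIC CHARTS

We need a factorization whose bounds do not depend on the singular values.

**Lemma A.1.** Let $Z\in\mathcal V_r$ and $b,\eta,\rho>0$. There is a set of at most $(1+2b/\eta)^{4r^2}$ labels $\omega$, each with a center $c_\omega$ and a diagonal $r\times r$ matrix $D_\omega$ satisfying $\|D_\omega\|_{\rm op}\le1/\rho$, with the following property. Every $\Theta\in\mathcal N(Z,b)$ can be assigned a label and a pair $x=(A_1,A_2)$ of rank-$r$ matrices $A_i\in\mathbb R^{d_i\times r}$ such that, for $q(x)=A_1D_\omega A_2^\top$,
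$$\|\Theta-q(x)\|_F\le\eta,\qquad\|A_iD_\omega\|_{\rm op}\le1,$$
$$\|x-c_\omega\|^2\le2(\|\Theta-Z\|_F+\eta)^2+2r\rho^2.$$

*Proof.* Fix $r$-dimensional spaces $L_1,L_2$ containing the column and row spaces of $Z$, with orthogonal projections $P_1,P_2$. Fix spaces $L_i'\supset L_i$ of dimension $(2r)\wedge d_i$. Take as labels a maximal $\eta$-separated subset of $\mathcal N(Z,b)\cap(L_1'\otimes L_2')$. The volume bound in dimension at most $4r^2$ gives the count.

Given $\Theta$, choose orthogonal matrices $O_i$ fixing $L_i$ pointwise such that $O_1^\top\Theta O_2\in L_1'\otimes L_2'$. This preserves the distance to $Z$. Let $\omega$ be a label within $\eta$ of $O_1^\top\Theta O_2$. Fix for each label a singular value decomposition $\omega=U_1\Sigma U_2^\top$ with $r$ columns, allowing zero singular values. Set
$$\Lambda=\mathrm{diag}(\sigma_j\vee\rho),\quad A_i=O_iU_i\Lambda,\quad D_\omega=\Sigma\Lambda^{-2},\quad c_\omega=(P_1U_1\Lambda,P_2U_2\Lambda).$$
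Then $q(x)=O_1\omega O_2^\top$, and the operator norm bounds are immediate. Since $O_i$ fixes $L_i$,
$$\|A_i-P_iU_i\Lambda\|_F^2=\|(I-P_i)U_i\Lambda\|_F^2\le\|(I-P_i)U_i\Sigma\|_F^2+r\rho^2\le\|\omega-Z\|_F^2+r\rho^2.\qquad∎$$

Suppose $x$ is random and the label is fixed. Then $\mathbb Eq(x)-q(\mathbb Ex)=\sum_j(D_\omega)_{jj}\mathrm{Cov}(A_1e_j,A_2e_j)$. These cross-covariances are disjoint blocks of $\mathrm{Cov}(x)$, so Cauchy–Schwarz gives
$$\|\mathbb Eq(x)-q(\mathbb Ex)\|_F^2\le\frac r{\rho^2}\|\mathrm{Cov}(x)\|_F^2.\tag{1}$$

In Appendices B and C, we rescale the parameter so that $M=N'H$ satisfies $I\preceq M\preceq\kappa I$. Then $\varrho^2=rd$.

## B PROOF OF THEOREM 3.1

Fix $\Theta_0\in\mathcal V_r$. Let $\mathcal K=\mathcal N(\Theta_0,\varrho)$, $\mathcal K'=\mathcal N(\Theta_0,2\varrho)$ and
$$\mathsf B=\mathsf P(\mathcal K';M)+rd/\kappa+\kappa r^2\ge1.$$
We first prove that
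$$\mathsf R(\mathcal K;C_1\ell M)\lesssim\ell^2\mathsf B.\tag{2}$$

By Fact 3, we may draw $\theta$ from a finitely supported prior on $\mathcal K$. Let $Y_t=tM^{1/2}\theta+W_t$, with filtration $\mathscr Y_t$, and let $\hat\theta_t=\mathbb E[\theta\mid\mathscr Y_t]$. Observing up to time $t$ is the experiment with information $tM$.

A *$(t,k,V)$-hint* is a countably valued random element $Z$ of $\mathcal K'$ such that
$$\mathrm{Ent}(Z\mid\mathscr Y_t)\le k,\qquad\mathbb E\|\theta-Z\|_F^2\le V,$$
and $(\theta,Z,\mathscr Y_t)$ is independent of the increments of $W$ after time $t$.

**Lemma B.1.** Suppose a $(t,k,V)$-hint exists with $V\ge rd/\kappa$. Then there is $t'\in[t,t+300]$ such that

1. $\mathbb E\|\theta-\hat\theta_{t'}\|_F^2\lesssim k+V+\mathsf B$;
2. a $(t',k',V')$-hint exists with $k'=k/2+C(V+\mathsf B)$ and $\sqrt{V'}=\sqrt V+10\sqrt{\mathsf B}$.

*Proof.* **Step 1: Observing the factors.** Apply Lemma A.1 to $\theta$ with center $Z$ and
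$$b=3\varrho,\qquad\eta^2=rd/\kappa^2,\qquad\rho^2=V/r.$$
This gives a label $\omega$ and factors $x$. With $\Omega=(Z,\omega)$,
$$\mathrm{Ent}(\Omega\mid\mathscr Y_t)\le k+4r^2\log(7\kappa),\qquad\mathbb E\,\mathrm{Var}(x\mid\Omega)\le10V.$$
Let $a=300$, and let $Y'_u=ux+W'_u$ for an independent Brownian motion $W'$. For $u\in[0,1]$, define
$$\mathscr G_u=\sigma(\Omega,\mathscr Y_{t+au},Y'_{[0,u]}),\qquad\bar\theta_u=\mathbb E[\theta\mid\mathscr G_u].$$

Conditionally on $(\Omega,\mathscr Y_t)$, these observations form the channel of Fact 2 with signal $(\sqrt aM^{1/2}\theta,x)$. Taking the trace over the $x$-block in the covariance identity gives
$$\int_0^1\mathbb E\|\mathrm{Cov}(x\mid\mathscr G_u)\|_F^2\,du\le10V.\tag{3}$$

Write $Y,Y'$ for the two observed paths. The chain rule gives
$$I(\theta;Y\mid\mathscr Y_t)\le\mathrm{Ent}(\Omega\mid\mathscr Y_t)+I(\theta;Y,Y'\mid\Omega,\mathscr Y_t).$$
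Express both mutual informations by Fact 2. The law of total variance says that
$$\mathbb E\,\mathrm{Var}_M(\theta\mid\mathscr Y_{t+au})-\mathbb E\,\mathrm{Var}_M(\theta\mid\mathscr G_u)=\mathbb E\|\bar\theta_u-\hat\theta_{t+au}\|_M^2.$$
Therefore
$$a\int_0^1\mathbb E\|\bar\theta_u-\hat\theta_{t+au}\|_M^2\,du\le2k+8r^2\log(7\kappa)+10V.\tag{4}$$

By Markov's inequality, there is a deterministic $u$ at which both integrands in (3) and (4) are at most three times their integrals. Put $t'=t+au$ and $\bar\theta=\bar\theta_u$. Then
$$\mathbb E\|\bar\theta-\hat\theta_{t'}\|_M^2\le k/50+C(V+\mathsf B).\tag{5}$$
Since $Z$ is $\mathscr G_u$-measurable, $\mathbb E\|\theta-\bar\theta\|_F^2\le V$. Together with $M\succeq I$, this proves part 1.

**Step 2: Returning to rank $r$.** The matrix $q(\mathbb E[x\mid\mathscr G_u])$ has rank at most $r$. Hence $Z_1=\mathrm{Proj}_r\bar\theta$ satisfies, by (1) and the choice of $u$,
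$$\mathbb E\|Z_1-\bar\theta\|_F^2\le2\eta^2+2\,\frac{r^2}V\cdot30V=2\eta^2+60r^2.$$
Thus $\mathbb E\|Z_1-\bar\theta\|_M^2\le60\mathsf B$. Moreover $\|Z_1-\bar\theta\|_F\le\|\Theta_0-\bar\theta\|_F\le\varrho$, so $Z_1\in\mathcal K'$.

**Step 3: Quantizing.** Round $\hat\theta_{t'}$ to a point $p$ of a fixed countable set, within $M$-distance one. Let $n=1\vee\lceil4\|Z_1-p\|_M^2\rceil$. For each value of $(p,n)$, fix a maximal $\sqrt{2\mathsf B}$-separated subset of
$$\{\Theta\in\mathcal K':\|\Theta-p\|_M^2\le n/4\}.$$
It has fewer than $e^n$ points, since otherwise $\mathsf P(\mathcal K';M)\ge2\mathsf B$. Let $Z'$ be its point nearest to $Z_1$.

A positive integer-valued variable satisfies $\mathrm{Ent}(n)\le1+\log\mathbb En\le\mathbb En$. By (5),
$$\mathrm{Ent}(Z'\mid\mathscr Y_{t'})\le2\mathbb En\le2+24\big(60\mathsf B+\mathbb E\|\bar\theta-\hat\theta_{t'}\|_M^2+1\big)\le k/2+C(V+\mathsf B).$$
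The root mean square error of $Z'$ is at most $\sqrt V+\sqrt{60\mathsf B}+\sqrt{2\mathsf B}$. Finally, $Z'$ is $\mathscr G_u$-measurable, which gives the required independence. ∎

By Fact 1, quantizing $\theta$ gives a $(0,Crd\ell,rd/\kappa)$-hint. Apply part 2 of the lemma $J=\lceil C\ell\rceil$ times. This gives $V_J\lesssim\ell^2\mathsf B$ and
$$k_J\le C2^{-J}rd\ell+C(V_J+\mathsf B)\lesssim\ell^2\mathsf B.$$
Part 1 now bounds the Bayes risk at time $300(J+1)$, proving (2).

It remains to account for Stage I. Take $C_0\ge2C_1$ large. By Fact 4, $\|\Theta_0-\Theta_\star\|_F\le\varrho$ with probability at least $1-e^{-d/2}$, and $\mathbb E\|\Theta_0-\Theta_\star\|_F^4\lesssim\varrho^4$.

On this event, $\Theta_\star\in\mathcal K$ and $\mathcal K'\subset\mathcal N(\Theta_\star,3\varrho)$, so (2) applies conditionally on $\Theta_0$. Since $\|\widehat\Theta-\Theta_0\|_F\le\varrho$, the complementary event contributes $O(\varrho^2e^{-d/4})=O(r)$ to the risk, by Cauchy–Schwarz. The term $rd/\kappa$ in $\mathsf B$ is absorbed using part 2 of Theorem 4.1. ∎

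## C PROOF OF THEOREM 3.2

**Lemma C.1.** Let $x$ be finitely supported and $Y=tx+\sqrt t\,\xi$, with $\xi$ an independent standard Gaussian vector. Let $\Gamma=\mathrm{Cov}(x\mid Y)$. For a symmetric matrix $B$, put $f(Y)=\mathrm{tr}(B\Gamma)$ and
$$\mathcal Q=4\,\mathbb E[x^\top B\Gamma Bx],\qquad\mathcal E=\sqrt{\mathbb Ef^2}\left(4\sqrt{\frac{\mathbb E\|Bx\|^2}t}+\frac{\sqrt2\,\|B\|_F}t\right).$$
Then $\mathcal Q/2-\mathcal E\le\mathbb E\,\mathrm{Var}(x^\top Bx\mid Y)\le\mathcal Q+\mathcal E$.

*Proof.* The posterior is an exponential family with natural parameter $Y$, so each of its cumulant tensors is the derivative of the preceding one. With $\bar x=\mathbb E[x\mid Y]$, expanding in cumulants gives
$$\mathrm{Var}(x^\top Bx\mid Y)=4\bar x^\top B\Gamma B\bar x+2\,\mathrm{tr}(B\Gamma B\Gamma)+4\nabla f\cdot B\bar x+\mathrm{tr}(B\nabla^2f).$$
We also have $\mathcal Q=4\,\mathbb E[\bar x^\top B\Gamma B\bar x+\mathrm{tr}(B\Gamma B\Gamma)]$. So the first two terms have total expectation between $\mathcal Q/2$ and $\mathcal Q$.

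For the last two terms, integrate by parts in $\xi$ conditionally on $x$:
$$\mathbb E[\nabla f\cdot B\bar x]=\mathbb E[\nabla f\cdot Bx]=t^{-1/2}\,\mathbb E[f\,\xi^\top Bx],$$
$$\mathbb E\,\mathrm{tr}(B\nabla^2f)=t^{-1}\,\mathbb E[f\,(\xi^\top B\xi-\mathrm{tr}B)].$$
Apply Cauchy–Schwarz, using $\mathrm{Var}(\xi^\top B\xi)=2\|B\|_F^2$. ∎

Let $\mathsf C=\mathsf{CR}(\mathcal N(\Theta_\star,5\varrho);M)\ge rd/\kappa$. Let $\mathcal F\subset\mathcal N(\Theta_\star,3\varrho)$ be $\varepsilon$-separated, with squared $M$-diameter at most $k=\log|\mathcal F|$. We must bound $\varepsilon^2$, and may assume $\varepsilon^2\ge rd/\kappa$.

**Step 1: Selecting a scale and a chart.** Let $n_j$ be the largest size of a $2^j\varepsilon$-separated subset of $\mathcal F$. Then $n_0=e^k$, and $n_J=1$ for some $J\lesssim\ell$. Hence $n_j/n_{j+1}\ge e^{k/J}$ for some $j$.

Put $\delta=2^j\varepsilon$. Since $n_{j+1}$ balls of radius $2\delta$ centered in $\mathcal F$ cover $\mathcal F$, one of them contains a $\delta$-separated subset of $\mathcal F$ of size at least $e^{k/J}$. Call its center $Z$. Note that $\varepsilon^2\le\delta^2\le k$ and $\delta\le6\varrho$.

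Let $h=k/(2J)$. Fact 1 gives $h\lesssim rd$. If $h\le C_2(\kappa r^2d)^{2/3}$, the theorem follows from $\varepsilon^2\le k$. Assume otherwise, with $C_2$ large.

Apply Lemma A.1 with $b=2\delta$, $\eta=\delta/(4\sqrt\kappa)$ and $\rho^2=\delta^2/r$. There are at most $(1+16\sqrt\kappa)^{4r^2}\le e^h$ labels, so at least $e^h$ of the selected points share a label. Let $x$ be uniform on their factors. The values of $q(x)$ are $\delta/2$-separated and have squared $M$-diameter at most $9k/4$. Also $\mathrm{Var}(x)\le v:=13\delta^2$.

**Step 2: Observing the factors.** By Fact 2, there is $t\in[h/(4v),h/(2v)]$ such that, in the notation of Lemma C.1,
$$\mathbb E\|\Gamma\|_F^2\le4v^2/h,\qquad I(x;Y)\le h/4.\tag{6}$$
Since $h\ge4$, Fano's inequality shows that every guess of $x$ from $Y$ fails with probability at least $1/2$. With the diameter bound, this gives
$$\mathbb E\,\mathrm{Var}(q(x)\mid Y)\ge\delta^2/32,\qquad\mathbb E\,\mathrm{Var}_M(q(x)\mid Y)\le9k/4.\tag{7}$$

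**Step 3: Passing to tangent vectors.** The Jacobian of $q$ at $x$ is
$$\mathcal J(\dot A_1,\dot A_2)=\dot A_1D_\omega A_2^\top+A_1D_\omega\dot A_2^\top.$$
It satisfies $\|\mathcal J\|_{\rm op}^2\le2$, and hence $\|\mathcal J\|_F^2\le4rd$. Put $\Sigma=\mathcal J\Gamma\mathcal J^\top$.

Let $(E_i)$ be an orthonormal eigenbasis of $M$. Write $\langle E_i,q(x)\rangle=x^\top B_ix$ with $B_i$ symmetric, and apply Lemma C.1 to each $B_i$. Since $2B_ix=\mathcal J^\top E_i$, we have $\mathcal Q_i=\mathbb E\langle E_i,\Sigma E_i\rangle$ and $\sum_i\|B_ix\|^2\le rd$. Also $\|B_i\|_F^2=\|D_\omega\|_F^2/2$, so $\sum_i\|B_i\|_F^2\le r^2d^2/\delta^2$.

The $f_i$ are the coordinates of $\mathbb E[q(x)\mid Y]-q(\bar x)$. Thus (1) and (6) give $\sum_i\mathbb Ef_i^2\lesssim r^2\delta^2/h$. Using Cauchy–Schwarz, $1/t\asymp\delta^2/h$ and $h\lesssim rd$, we obtain
$$\sum_i\mathcal E_i\lesssim\frac{r\delta^2}h\left(\sqrt{rd}+\frac{rd}{\sqrt h}\right)\lesssim\frac{\delta^2r^2d}{h^{3/2}}.$$
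For large $C_2$, this sum is at most $\delta^2/(64\kappa)$.

Sum the upper bounds of Lemma C.1 with unit weights, and its lower bounds with the eigenvalues of $M$ as weights. By (7),
$$\mathbb E\,\mathrm{tr}\,\Sigma\ge\delta^2/64,\qquad\mathbb E\,\mathrm{tr}(M\Sigma)\lesssim k.\tag{8}$$
By (6), also $\mathbb E\,\mathrm{tr}\,\Sigma^2\lesssim\delta^4/h$.

**Step 4: Bounding the packing radius.** The range of $\Sigma$ lies in $T=\{A_1X^\top+X'A_2^\top\}$. After an arbitrarily small perturbation making $D_\omega$ invertible, this is the tangent space at a point of $\mathcal N(\Theta_\star,5\varrho)$. Cauchy–Schwarz on $T$ gives
$$(\mathrm{tr}\,\Sigma^{1/2})^2\le\mathrm{tr}(M_T^{-1})\,\mathrm{tr}(M\Sigma)\le\mathsf C\,\mathrm{tr}(M\Sigma).$$
Hölder's inequality gives $\mathrm{tr}\,\Sigma\le(\mathrm{tr}\,\Sigma^{1/2})^{2/3}(\mathrm{tr}\,\Sigma^2)^{1/3}$. Take expectations, apply Hölder's inequality again, and use (8):
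$$\delta^6\lesssim(\mathbb E\,\mathrm{tr}\,\Sigma)^3\le\mathsf C\cdot\mathbb E\,\mathrm{tr}(M\Sigma)\cdot\mathbb E\,\mathrm{tr}\,\Sigma^2\lesssim\mathsf C\,k\,\delta^4/h.$$
Since $k/h=2J$, we conclude that $\varepsilon^2\le\delta^2\lesssim\ell\,\mathsf C$. ∎

## D PROOF OF THEOREM 4.1

**Part 1.** Take a packing with $\varepsilon^2\ge0.8\,\mathsf P$. Its pairwise divergences are at most $\frac12\log|\mathcal F|$. For use in Appendix F, we assume only the bound $0.6\log|\mathcal F|$.

If $|\mathcal F|\ge16$, Fano's inequality gives testing error at least $0.15$. Otherwise, the Bretagnolle–Huber inequality for two of the points gives testing error at least $16^{-0.6}/4>1/25$. An estimate with error below $\varepsilon/2$ identifies the true point, which proves the claim.

**Part 2.** Fixing a row space or a column space gives an $rd$-dimensional linear subspace of $\mathcal V_r$ containing $\Theta_\star$. In this subspace, the ball about $\Theta_\star$ of radius $b=\frac13\sqrt{rd/(N'\lambda_{\max})}\le\varrho$ contains $2^{rd}$ points that are $b/2$-separated. Their squared $N'H$-diameter is at most $4rd/9\le rd\log2$.

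**Part 3.** Fix $\Theta$ of rank $r$, let $T=T(\Theta)$, and fix $b>0$. As $a\to\infty$, the matrix $a\Theta+\Delta$ is within $o(1)$ of $\mathcal V_r$, uniformly over $\Delta\in T$ with $\|\Delta\|_F\le b$.

Given an estimator for $\mathcal V_r$, subtract $a\Theta$ and project onto this ball in $T$. The loss is then bounded, and the $o(1)$ perturbation changes the Gaussian law by $o(1)$ in total variation. Thus $\mathsf R(\mathcal V_r;M)$ is at least the minimax risk of the ball. As $b\to\infty$, that risk tends to the minimax risk of the linear model $T$, which is $\mathrm{tr}(M_T^{-1})$. ∎

## E PROOF OF THEOREM 4.3

**Construction.** Put
$$s=\lfloor r/2\rfloor,\quad k=\lceil\sqrt{rd}\rceil,\quad n=\lfloor k/G\rfloor,\quad h=sn\asymp rk/G,\quad K=G^2k/r.$$
For small $c$, we have $2k\le d$ and $h\ge100r^2$. Split a matrix $\Delta$ into an $s\times n$ block $\Delta_1$, a $k\times k$ block $\Delta_2$ on disjoint rows and columns, and the remaining entries $\Delta_3$. Identify $\Delta_1$ with a vector in $\mathbb R^h$.

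Fix a linear isometry $\mathcal T:\mathbb R^h\to\mathbb R^{k\times k}$ such that
$$\|\mathcal T^*A\|\le\alpha\|A\|_F\quad\text{whenever }\mathrm{rank}\,A\le2r,\qquad\alpha^2=C_3r/k.\tag{9}$$
A uniformly random isometry has this property with positive probability. Indeed, for fixed unit $A$, we have $\|\mathcal T^*A\|^2\lesssim(h+u)/k^2$ with probability at least $1-e^{-u}$. Take $u\asymp rk\ge h$ and a union bound over a $1/4$-net of the unit matrices of rank at most $2r$. The bound extends from the net because a difference of two such matrices splits into two orthogonal matrices of rank at most $2r$.

Set $\beta^2=C_3h/k$ and $L=G\beta\sqrt k/s$. Then $GL^2\asymp K$ and $GL^2\alpha^2\asymp G^2$. Define
$$\|\Delta\|_{M_0}^2=\|\Delta_1\|^2+G\|\Delta_1-L\mathcal T^*\Delta_2\|^2+G^2\|\Delta_2\|_F^2+K\|\Delta_3\|^2,$$
$$\|\Delta\|_{M_1}^2=\|\Delta\|_{M_0}^2+c_1G\|\Delta_1\|^2.$$
Both matrices have eigenvalues in $[1,CK]$, and $K\asymp G^2\sqrt{d/r}$. If $\mathrm{rank}\,\Delta\le2r$, then (9) gives
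$$G\|\Delta_1\|^2\le2G\|\Delta_1-L\mathcal T^*\Delta_2\|^2+2GL^2\alpha^2\|\Delta_2\|_F^2\lesssim\|\Delta\|_{M_0}^2.$$
A small $c_1$ therefore gives the claimed factor of two.

**Upper bound for $M_1$.** This matrix dominates the diagonal information matrix with weights $c_1G$, $G^2$ and $K$ on the three parts. By adding independent noise, we may work with that diagonal model.

Estimate the first block directly. Apply Fact 4 to the second block, and to each of the boundedly many rectangular blocks forming the third part. This gives
$$\mathsf R(\mathcal V_r;M_1)\lesssim h/G+rk/G^2+rd/K\lesssim h/G.$$

**A prior for $M_0$.** Let $\zeta$ be uniform on $\{\pm1\}^h$, and set $S_\zeta=\mathcal T\zeta-\mathrm{Proj}_{2r}(\mathcal T\zeta)$. By (9) and duality, $\|\mathrm{Proj}_{2r}(\mathcal T\zeta)\|_F\le\alpha\sqrt h$. Hence
$$\|S_\zeta\|_{\rm op}\le\alpha\sqrt{h/(2r)}\le\beta,\qquad\|\zeta-\mathcal T^*S_\zeta\|\le\alpha^2\sqrt h.$$
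Let $U$ be an independent $k\times s$ standard Gaussian matrix, conditioned on $\|U\|_{\rm op}\le3\sqrt k$. This event has probability at least $1/2$. For a small constant $\epsilon\le1/6$, put
$$\Theta_1=\epsilon\zeta,\qquad\Theta_2=\frac\epsilon{Ls}S_\zeta UU^\top,\qquad\Theta_3=0.$$
Then $\mathrm{rank}\,\Theta\le2s\le r$. The experiment amounts to observing, in independent standard Gaussian noise, a matrix $Y$ with mean $G\Theta_2$ and a vector $Y'$ with mean $(\Theta_1,\sqrt G(\Theta_1-L\mathcal T^*\Theta_2))$.

**Information in $Y$.** Fix $\zeta$, let $Q=S_\zeta/\beta$, and let $U'$ be an independent copy of $U$. The second-moment identity for Gaussian mixtures gives
$$1+\chi^2\big(P_{Y\mid\zeta}\,\|\,N(0,I)\big)=\mathbb E\exp\Big(\frac{\epsilon^2}k\mathrm{tr}\big(U^\top Q^\top QU'U'^\top U\big)\Big).$$
Given $U'$, the symmetric part of $\epsilon^2k^{-1}Q^\top QU'U'^\top$ has rank at most $2s$ and operator norm at most $9\epsilon^2\le1/4$. Removing the conditioning on $U$ costs a factor of two. Each of its $s$ independent columns then contributes a factor of at most $2^s$. Consequently
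$$I(\zeta;Y)\le\mathbb E_\zeta\log(1+\chi^2)\le(s^2+1)\log2\le r^2.$$

**Information in $Y'$.** We have
$$\Theta_1-L\mathcal T^*\Theta_2=\epsilon\big[(\zeta-\mathcal T^*S_\zeta)-\mathcal T^*\big(S_\zeta(UU^\top/s-I)\big)\big].$$
For unconditioned $U$, each coordinate of the last term in brackets has mean zero and variance at most $2\beta^2/s$. Therefore
$$\mathbb E\|\Theta_1-L\mathcal T^*\Theta_2\|^2\lesssim\epsilon^2h(\alpha^4+\beta^2/s)\lesssim\epsilon^2h/G.$$
The mean of $Y'$ thus has second moment $O(\epsilon^2h)$, so $I(\zeta;Y'\mid Y)\lesssim\epsilon^2h$.

**Conclusion.** For small $\epsilon$, these bounds give $I(\zeta;Y,Y')\le h/50$. By the binary Fano inequality applied to each coordinate, every estimator gets at least $h/4$ signs of $\zeta$ wrong in expectation. Hence
$$\mathsf R(\mathcal V_r;M_0)\ge\epsilon^2h/4\gtrsim G\,\mathsf R(\mathcal V_r;M_1).$$
The two quadratic forms agree within a factor of two on matrices of rank at most $2r$. So $\mathsf P$ and $\mathsf{CR}$ for $M_0$ are at most twice their values for $M_1$. Theorem 4.1 bounds those values by $O(\mathsf R(\mathcal V_r;M_1))$, which proves the last claim. ∎

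## F PROOF OF COROLLARY 5.1

In this appendix, asymptotic statements refer to $N\to\infty$ and are uniform over $\|\Theta_\star\|_F\le S$. On compact sets, $H(\cdot)$ is Lipschitz and uniformly positive definite, and the responses have bounded third moments.

From half of the sample, compute the unconstrained maximum likelihood estimator $\Theta_1$. It satisfies $\|\Theta_1-\Theta_\star\|_F\le N^{-1/3}$ with probability $1-o(1)$. Condition on such a $\Theta_1$, and let $H_1=H(\Theta_1)$. With the other $n$ observations, average the one-sample estimators of Lee et al. (2025) and add independent noise:
$$\widetilde\Theta=\Theta_1+\frac1{ng}\sum_t\big(y_t-\mu(\langle X_t,\Theta_1\rangle)\big)H_1^{-1}\mathrm{vec}(X_t)+\Xi,\qquad\Xi\sim N(0,(nH_1)^{-1}).$$
After division by $g$, the summands have mean $\Theta_\star-\Theta_1+O(N^{-2/3})$, covariance $H_1^{-1}+O(N^{-1/3})$ and bounded third moments.

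On the scale $n^{-1/2}$, convolution with $\Xi$ turns any $[0,1]$-valued test function into one with three bounded derivatives. Lindeberg replacement therefore places the law of $\widetilde\Theta$ within $O(N^{-1/6})$ of $N(\Theta_\star,2(nH_1)^{-1})$ in total variation.

Run Algorithm 1 with information $nH_1/2$, and apply Theorem 3.1 and Markov's inequality. We have $H_1\to H(\Theta_\star)$, and $\mathsf P$ increases when the set grows or the information decreases. Enlarging $C_0$ gives the upper bound.

For the lower bound, note that $\varrho\to0$. For $\Theta,\Theta'\in\mathcal N(\Theta_\star,3\varrho)$, the divergence between their laws with $\lfloor N'\rfloor$ observations is thus at most $(\frac12+o(1))\|\Theta-\Theta'\|_{N'H}^2$. Part 1 of Appendix D applies for large $N$. ∎
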